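# On the Optimality of the General First Order Primal-Dual Algorithm for Weakly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first order primal-dual algorithm with an arbitrary extrapolation parameter $\tau\in\mathbb R$. One function in the saddle point problem is $\mu$-strongly convex, the other is only $\rho$-weakly convex, and the coupling matrix is $A$. Under an error bound with constant $\eta$, we show that for every $\tau\ge0$ suitable constant step sizes give the complexity $O\big(\|A\|\sqrt{\eta/\mu}\,(1+\rho\eta)^{3/2}\log(1/\epsilon)\big)$ on ill-conditioned problems. We prove a matching lower bound for first order methods. Without an error bound, the algorithm finds an $\epsilon$-stationary point in $O(\|A\|\sqrt{\rho/\mu}\,\epsilon^{-2})$ iterations, which is again optimal. In particular, the Arrow–Hurwicz method is optimal for these nonconvex problems with no extrapolation, restart or inner loop. No fixed $\tau<0$ attains the optimal linear rate.

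## 1. Introduction

We are concerned with the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y).\tag{1}$$
Here $A\in\mathbb R^{m\times n}$ is nonzero, $\mathcal X$ and $\mathcal Y$ are closed convex sets, and $\theta_1$ is $\mu$-strongly convex. The function $\theta_2$ is $\rho$-weakly convex, meaning that $\theta_2+\frac\rho2\|\cdot\|^2$ is convex. This covers convex models ($\rho=0$), as well as regression with the SCAD or MCP penalty. For $\rho>0$ a saddle point need not exist, and one looks for minimizers or stationary points of the dual function $D(y):=-\min_{x\in\mathcal X}\Phi(x,y)$.

The general first order primal-dual algorithm is
$$\begin{cases}x^{k+1}=\arg\min_{x\in\mathcal X}\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\},\\ \bar x^k=x^{k+1}+\tau(x^{k+1}-x^k),\\ y^{k+1}=\arg\max_{y\in\mathcal Y}\{\Phi(\bar x^k,y)-\frac s2\|y-y^k\|^2\}.\end{cases}\tag{2}$$
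Earlier work falls into three groups.

1. *The extrapolation parameter.* The case $\tau=0$ is the Arrow–Hurwicz method [1], and $\tau=1$ is the method of Chambolle and Pock [7]. For convex problems, convergence is proved for $\tau>1/2$ in [3] and for $0<\tau\le1/2$ in [17]. For $\tau=0$ the iterates may fail to converge [11], although their averages converge at the rate $O(1/k)$ in matrix games [15]. Wang and Han [19] treat every $\tau\in\mathbb R$ when $\theta_1$ is strongly convex and $\theta_2$ is convex. They require $s>2(1-\tau)^2\|A\|^2/\mu$, which excludes accelerated rates for every fixed $\tau\ne1$ (see Section 7.2).

2. *Linear rates for convex problems.* An accelerated rate is classical when both functions are strongly convex [7], and its order is optimal [22]. If one strong convexity assumption is replaced by a rank condition or an error bound, the estimates of [18, 19] are quadratic in the condition number of $A$ or in the error bound constant. Faster rates have been obtained by adding restarts [10] or momentum [8, 13].

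3. *Weakly convex problems.* Convergence of (2) is studied in [14] when the overall problem remains convex, and in [25] through a perturbed descent argument. Accelerated bounds for stationarity are known for methods designed for that purpose, with an inner loop [5] or without one [23]. Lower bounds for smooth minimization appear in [6, 24]. In [20] it is shown that the Polyak–Łojasiewicz inequality alone permits no acceleration.

The work of Wang and Han raises two questions: how fast can (2) be under an error bound, and which values of $\tau$ reach that speed? We answer both without assuming that $\theta_2$ is convex. Let $\eta$ be the constant in the error bound (Assumption 2 below), and put
$$L:=\|A\|^2/\mu,\qquad K:=\eta L,\qquad \chi:=1+\rho\eta,\qquad \tau_-:=\max\{-\tau,0\}.$$
With suitable constant $r$ and $s$, the squared error of (2) decays like $e^{-k/\mathcal N}$, where
$$\mathcal N=O\big(\sqrt K\,\chi^{3/2}+\chi^2+\tau_-K\chi\big)\tag{3}$$
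(Theorem 5.1). For $K\ge64\chi$, no first order method improves on the order $\sqrt K\chi^{3/2}$ (Theorem 7.3). For $\tau<0$, no step sizes improve on the order $\tau_-K$ (Proposition 7.4). Thus *the algorithm with a fixed $\tau$ is optimal if and only if $\tau\ge0$*. For the same values of $\tau$ it also has the optimal complexity for stationarity (Theorems 4.5 and 7.3). To our knowledge, these upper bounds for (2) and the lower bound $\sqrt K\chi^{3/2}$ are new.

The main step is to show that a Moreau-type envelope of $D$ decreases over windows of iterations. The use of Moreau envelopes for weakly convex problems follows [9]. To handle a general $\tau$ we use multipliers of the kind introduced by Zames and Falb [21] and brought to optimization in [12]. Our multiplier has infinite memory and acts as an exact half-step delay at low frequencies.

Section 2 collects the tools, and Section 3 states the parameter conditions. Sections 4 and 5 prove global and linear convergence. Section 6 treats the linearized algorithm, Section 7 proves the lower bounds, and Section 8 concludes.

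## 2. Preliminaries

### 2.1. Notations and definitions

Let $f$ and $g$ equal $\theta_1$ on $\mathcal X$ and $\theta_2$ on $\mathcal Y$, respectively, and $+\infty$ elsewhere. With $f^*$ the convex conjugate of $f$,
$$D(y)=g(y)+f^*(A^\top y),\qquad x(y):=\nabla f^*(A^\top y).$$
The following assumption is in force throughout.

**Assumption 1.** The functions $f$ and $g$ are proper and lower semicontinuous, $f$ is $\mu$-strongly convex with $\mu>0$, $g$ is $\rho$-weakly convex with $\rho\ge0$, and $D_*:=\inf D>-\infty$.

We set $\partial g(y):=\partial(g+\frac\rho2\|\cdot\|^2)(y)-\rho y$. Then $\partial D(y)=\partial g(y)+Ax(y)$ has a closed graph, and
$$D(y')\ge D(y)+\langle\zeta,y'-y\rangle-\tfrac\rho2\|y'-y\|^2\qquad\text{for }\zeta\in\partial D(y).\tag{4}$$
Since $\nabla f^*$ is $1/\mu$-Lipschitz,
$$f^*(A^\top y')\ge f^*(A^\top y)+\langle Ax(y),y'-y\rangle+\tfrac\mu2\|x(y')-x(y)\|^2.\tag{5}$$

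**Definition 2.1.** A pair $(x,y)$ is *stationary* if $x=x(y)$ and $0\in\partial D(y)$. A point $y$ is *$\epsilon$-stationary* if some $z$ satisfies $\operatorname{dist}(0,\partial D(z))\le\epsilon$ and $\rho\|y-z\|\le\epsilon$.

For $u=(x,y)$ we write $\|u\|_{r,s}^2:=r\|x\|^2+s\|y\|^2$. We take $y^0\in\operatorname{dom}g$ and measure the initial error by
$$\Delta:=D(y^0)-D_*+\tfrac\mu2\|x^0-x(y^0)\|^2.$$
The symbols $C,C_0,C_1,c_0,c_1$ denote positive constants that depend only on an upper bound for $|\tau|$. The value of $C$ may change from line to line.

### 2.2. A half-step multiplier and its properties

For $\omega\in[-\pi,\pi]$ let $d=d(\omega):=1-e^{-i\omega}$.

**Lemma 2.2.** *There are weights $h_l>0$ and integers $j_l$ $(l\ge0)$, with $h:=\sum_lh_l\in[\frac1{33},\frac1{32}]$ and $\sum_lh_l|j_l|^{1/2}<\infty$, such that $M_0(\omega):=1-\sum_lh_le^{ij_l\omega}$ satisfies*
$$\operatorname{Re}(\overline{M_0}\,d)=\delta|d|,\qquad |M_0e^{i\omega}-\overline{M_0}|=2\delta,\qquad |M_0-(1-h)|\le2|d|.\tag{6}$$
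*Here $\delta=\delta(\omega)\in[0,|d|]$, and $\delta=0$ whenever $|d|\le2h$.*

*Proof.* Let $t_0=\pi/102$. Define $\psi(t)=\sin t$ for $|t|\le t_0$, extend it by $\psi(t+2t_0)=-\psi(t)$, and put $\phi(t)=\psi(t+t_0)$. Both functions are $1$-Lipschitz, and $\phi(t)=\sin(t_0-|t|)$ for $|t|\le2t_0$. With $n_l=51(2l+1)$, the Fourier series of $\phi$ is $\sum_lh_l\cos n_lt$, where
$$h_l=\frac2{t_0}\int_0^{t_0}\sin(t_0-t)\cos n_lt\,dt=\frac{2\cos t_0}{t_0(n_l^2-1)}>0.$$
Hence $h=\phi(0)=\sin t_0\in[\frac1{33},\frac1{32}]$ and $\psi(t)=\phi(t-t_0)=\sum_l(-1)^lh_l\sin n_lt$.

Set $j_l=((-1)^ln_l-1)/2$. These are integers, and $\sum_l h_l|j_l|^{1/2}<\infty$. By conjugate symmetry it suffices to consider $t=\omega/2\in[0,\pi/2]$. Then
$$e^{it}M_0=\cos t-\phi(t)+i\delta,\qquad \delta:=\sin t-\psi(t),\qquad e^{it}d=2i\sin t.$$
This gives the two identities in (6). We have $\delta=0$ for $t\le t_0$. For $t\ge t_0$ we have $|\psi|\le h\le\sin t$, so $0\le\delta\le|d|$. Finally,
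$$|M_0-(1-h)|=|\phi+i\psi-he^{it}|\le(2+h)t\le2|d|.\qquad\square$$

## 3. The general primal-dual algorithm

Put $a:=\frac14\min\{1,\mu/r\}$. The constant $c_0\in(0,1)$ below is fixed in Theorem 4.4.

**Algorithm 1.** Choose $\tau\in\mathbb R$ and $r,s>0$ such that
$$rs\ge10^4(1+|\tau|)^4\|A\|^2,\qquad 16\,r\tau_-\le\mu,\qquad \rho\le c_0as,\tag{7}$$
and generate $u^k=(x^k,y^k)$ by (2).

Both subproblems have unique solutions, because $\rho<s$.

**Remark 1.** Let $\sigma>0$ and $\sigma\ge\rho$. If $C_0$ is large enough, the choice
$$s=C_0\big(\sigma+\sqrt{L\sigma}+\tau_-L\big),\qquad r=10^4(1+|\tau|)^4\|A\|^2/s\tag{8}$$
satisfies (7), even with $\sigma$ in place of $\rho$. Indeed, $\mu/r$ is then a constant multiple of $s/L$.

**Remark 2.** The substitution $(x,y)\mapsto(\sqrt r\,x,\sqrt s\,y)$ turns $(r,s,A,\mu,\rho)$ into $(1,1,A/\sqrt{rs},\mu/r,\rho/s)$. We may therefore take $r=s=1$ in proofs.

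For a parameter $\lambda\in(\rho/s,a]$ and $u=(x,y)$, define
$$\begin{gathered}z(y):=\arg\min_z\{D(z)+\tfrac{\lambda s}2\|z-y\|^2\},\qquad w(u):=\big(x(z(y)),z(y)\big),\\ W(u):=D(z(y))+\tfrac\lambda2\|u-w(u)\|_{r,s}^2.\end{gathered}\tag{9}$$
These quantities are used only in the analysis.

**Lemma 3.1.** *For all $u$ and $z'$,*
$$D_*\le W(u)\le D(z')+\lambda\|u-(x(z'),z')\|^2_{r,s}.\tag{10}$$
*In particular, $W(u^0)\le D_*+\Delta$.*

*Proof.* Take $r=s=1$ and $z=z(y)$. The convex function $g+\frac\lambda2\|\cdot-y\|^2$ has the subgradient $-Ax(z)$ at $z$. Adding its subgradient inequality to (5) gives
$$D(z')+\tfrac\lambda2\|z'-y\|^2\ge D(z)+\tfrac\lambda2\|z-y\|^2+\tfrac\mu2\|x(z')-x(z)\|^2.$$
Now use $\frac\lambda2\|x-x(z)\|^2\le\lambda\|x-x(z')\|^2+\lambda\|x(z')-x(z)\|^2$ and $\lambda\le\mu/2$. $\square$

## 4. Global convergence analysis

In Lemmas 4.1–4.3 we take $r=s=1$. We use only the first two conditions of (7) and $\rho<\lambda\le a$, so the constants in these lemmas do not depend on $c_0$.

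Let $(\xi,z)=w(u^0)$ and $\zeta=\lambda(y^0-z)\in\partial D(z)$. Subscripts denote centered iterates:
$$u_k=(x_k,y_k):=u^k-(\xi,z).$$
Note that $\|\zeta\|\le\lambda\|u_0\|$. Define
$$F(v):=f(\xi+v)-f(\xi)-\langle A^\top z,v\rangle,$$
$$G(v):=g(z+v)-g(z)-\langle\zeta-A\xi,v\rangle+\tfrac\rho2\|v\|^2.$$
Both functions are convex and nonnegative and vanish at $0$, and $F$ is $\mu$-strongly convex. Direct substitution shows that $x(z+v)=\xi+\nabla F^*(A^\top v)$ and
$$D(z+v)-D(z)=G(v)+F^*(A^\top v)+\langle\zeta,v\rangle-\tfrac\rho2\|v\|^2.\tag{11}$$

**Lemma 4.1.** *For $k\ge1$ there are $p_k\in\partial F(x_k)$ and $q_k\in\partial G(y_k)$ such that*
$$\begin{aligned}p_k&=A^\top y_{k-1}-(x_k-x_{k-1}),\\ q_k+\zeta-\rho y_k&=-(y_k-y_{k-1})-A\big(x_k+\tau(x_k-x_{k-1})\big),\end{aligned}\tag{12}$$
$$\langle p_k,x_k\rangle\ge F(x_k)+\tfrac\mu2\|x_k\|^2\ge\mu\|x_k\|^2,\qquad\langle q_k,y_k\rangle\ge G(y_k).\tag{13}$$
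*Moreover, $\|x_1\|^2\le2\|u_0\|^2$ and $\|u_k\|\le C(\|u_{k-1}\|+\|\zeta\|)$.*

*Proof.* The equations (12) are the optimality conditions of (2). The inequalities (13) are subgradient inequalities between the iterate and $0$. For the last assertions, multiply the two equations by $x_k$ and $y_k$, respectively, and use (13), $\rho\le\frac14$ and $(1+|\tau|)\|A\|\le\frac1{100}$. $\square$

For a horizon $N\ge1$ put
$$U:=\max_{0\le k\le N}\|u_k\|,\qquad R:=\sum_{k=1}^N\Big(\langle p_k,x_k\rangle-\tfrac\mu2\|x_k\|^2+\langle q_k,y_k\rangle\Big).$$
By (13), $\sum_{k=1}^N(\langle p_k,x_k\rangle+\langle q_k,y_k\rangle)\le2R$. The next lemma takes the place of Fejér monotonicity.

**Lemma 4.2.** *The inequality*
$$R+\sum_{k=1}^N\langle\zeta,y_k\rangle\le\kappa U^2+C\|u_0\|U+C\big(\lambda\sqrt N+\rho N\big)U^2\tag{14}$$
*holds with $\kappa=1$. If $\|u_N\|=U$, it holds with $\kappa=-\frac1{10}$.*

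*Proof.* Let $\tilde u_k=(\tilde x_k,\tilde y_k)$ equal $u_k$ for $1\le k\le N$, and $0$ for all other $k\in\mathbb Z$. Let $\hat u=(\hat x,\hat y)=\sum_k\tilde u_ke^{-ik\omega}$. Denote by $\tilde p_k$ and $\tilde q_k$ the right-hand sides of (12) evaluated on $\tilde u$. Set
$$\varepsilon=\tfrac12(1-h)|\tau|,\qquad\varepsilon'=2(1-h)\tau_-,\qquad M_2=M_0+\varepsilon d,\qquad M_1=M_2+\varepsilon'\bar d.$$
Then $2\varepsilon-\varepsilon'=(1-h)\tau$ and $\varepsilon'\le4\varepsilon$. We identify a symbol with its convolution operator, so that $e^{ij\omega}$ maps $(v_k)$ to $(v_{k+j})$. We shall estimate
$$J:=\sum_{k\in\mathbb Z}\big(\langle\tilde p_k,(M_1\tilde x)_k\rangle+\langle\tilde q_k,(M_2\tilde y)_k\rangle\big)$$
from both sides.

*Upper bound.* By Parseval's identity,
$$J=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(-\operatorname{Re}(\overline{M_1}d)\|\hat x\|^2-\operatorname{Re}(\overline{M_2}d)\|\hat y\|^2+\operatorname{Re}(X\,\hat y^*A\hat x)\Big)d\omega,$$
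where $X=M_1e^{i\omega}-\overline{M_2}(1+\tau d)$. Put $\Omega:=\delta|d|+\varepsilon|d|^2$. By (6),
$$\operatorname{Re}(\overline{M_2}d)=\Omega,\qquad \operatorname{Re}(\overline{M_1}d)\ge\Omega-4\varepsilon'.$$
Since $\bar d=-e^{i\omega}d$,
$$X=(M_0e^{i\omega}-\overline{M_0})+d\,\big[2\varepsilon(e^{i\omega}-1)-\varepsilon'(e^{2i\omega}-1)-\tau(\overline{M_2}-1+h)\big].$$
The bracket has modulus at most
$$\big(2\varepsilon+2\varepsilon'+|\tau|(2+\varepsilon)\big)|d|\le(15+|\tau|)\varepsilon|d|.$$
Also $2\delta\le\delta|d|/h\le33\,\delta|d|$, because $\delta=0$ when $|d|\le2h$. Hence $|X|\le(33+|\tau|)\Omega$.

Let $\vartheta=\frac12(33+|\tau|)\|A\|$ and $Q=\frac1{2\pi}\int\delta|d|\,\|\hat u\|^2d\omega$. By (7), $\vartheta\le\frac16$ and $\varepsilon\vartheta\le\frac1{40}$. The jump of $\tilde u$ at $N+1$ gives $\frac1{2\pi}\int|d|^2\|\hat u\|^2d\omega\ge\|u_N\|^2$. Therefore
$$J\le-\tfrac56Q-(1-\vartheta)\varepsilon\|u_N\|^2+4\varepsilon'\sum_{k=1}^N\|x_k\|^2.\tag{15}$$

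*Lower bound.* The sequence $(\tilde p_k,\tilde q_k)$ equals $(p_k,q_k+\zeta-\rho y_k)$ on $[1,N]$ and zero elsewhere, apart from two boundary terms. These are
$$-(x_0+A^\top y_0,\ y_0+\tau Ax_0)\ \text{ at }k=1,\qquad (x_N+A^\top y_N,\ y_N+\tau Ax_N)\ \text{ at }k=N+1.$$
The first contributes at least $-C\|u_0\|U$ to $J$. At $k=N+1$, the vector $(M_1\tilde x,M_2\tilde y)_k$ has norm at most $hU+\varepsilon\|u_N\|$. Thus, with $b=(1+|\tau|)\|A\|$, the second contributes at least $-(1+b)(hU^2+\varepsilon\|u_N\|^2)$.

Each $M_i$ is $1-h$ plus a nonnegative combination of symbols $1-e^{ij\omega}$. For every integer $j$,
$$\sum_{k=1}^N\langle p_k,\tilde x_k-\tilde x_{k+j}\rangle\ge\sum_{k=1}^N\big(F(\tilde x_k)-F(\tilde x_{k+j})\big)\ge0,$$
because $F\ge0=F(0)$. The same holds for $q_k$ and $G$. Furthermore,
$$\Big\|\sum_{k=1}^N(\tilde y_k-\tilde y_{k+j})\Big\|\le\min\{|j|,N\}\,U\le\sqrt{|j|N}\,U.$$
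Using $\sum_lh_l|j_l|^{1/2}<\infty$ and $\|\zeta\|\le\lambda U$, we obtain
$$\begin{aligned}J\ge{}&(1-h)\sum_{k=1}^N\big(\langle p_k,x_k\rangle+\langle q_k+\zeta,y_k\rangle\big)-(1+b)\big(hU^2+\varepsilon\|u_N\|^2\big)\\&-C\|u_0\|U-C(\lambda\sqrt N+\rho N)U^2.\end{aligned}\tag{16}$$

*Conclusion.* By (7), $4\varepsilon'\le(1-h)\mu/2$ and
$$(1+b)h+\varepsilon\vartheta+\varepsilon b\le\tfrac{1.01}{32}+\tfrac1{40}+\tfrac1{200}<\tfrac1{16}.$$
Hence (15) and (16) give
$$(1-h)\Big(R+\sum_{k=1}^N\langle\zeta,y_k\rangle\Big)\le\tfrac1{16}U^2-\tfrac56Q+C\|u_0\|U+C(\lambda\sqrt N+\rho N)U^2.$$
Since $Q\ge0$, the first assertion follows.

Now suppose that $\|u_N\|=U$, and let $v=(M_0e^{i\omega}-\overline{M_0})\tilde u$. Since $\tilde u_{N+1}=0$, we have $\|v_N+u_N\|\le2hU$, so $\|v_N\|\ge\frac{15}{16}U$. By (6) and $\delta\le|d|$, we also have $\sum_k\|v_k\|^2\le4Q$. Thus $\frac56Q\ge0.18\,U^2$, which proves the second assertion. $\square$

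Next we compare the iterates with their moving averages. Define
$$z_1=0,\qquad z_{k+1}=(1-a)z_k+ay_k,\qquad w_k=(\nabla F^*(A^\top z_k),z_k).$$
Then $\|z_k\|\le U$ for $k\le N+1$.

**Lemma 4.3.** *We have*
$$\sum_{k=1}^N\big(G(z_k)+F^*(A^\top z_k)\big)\le R+\|u_0\|^2,\tag{17}$$
$$a\sum_{k=1}^N\|u_k-w_k\|^2\le C(1+\lambda N)U^2.\tag{18}$$

*Proof.* Summing $G(z_{k+1})\le(1-a)G(z_k)+aG(y_k)$ and using (13) gives
$$\sum_{k=1}^NG(z_k)\le\sum_{k=1}^N\langle q_k,y_k\rangle.$$

Let $c=a/(1-a)\le\mu/3$, $F_c=F-\frac c2\|\cdot\|^2$ and $v_k=A^\top z_k-cx_k$. By (12),
$$v_{k+1}=(1-a)v_k+a(p_{k+1}-cx_{k+1}).$$
The function $F_c$ is convex, $F_c(0)=0$ and $F_c\ge c\|\cdot\|^2$. Hence $F_c^*\ge0$ and $F_c^*(v_1)\le\frac c4\|x_1\|^2\le a\|u_0\|^2$. The same summation, applied to $F_c^*$, gives
$$\sum_{k=1}^NF_c^*(v_k)\le\|u_0\|^2+\sum_{k=1}^NF_c^*(p_k-cx_k).$$
Moreover,
$$F_c^*(p_k-cx_k)=\langle p_k,x_k\rangle-F(x_k)-\tfrac c2\|x_k\|^2,\qquad F^*(A^\top z_k)\le F_c^*(v_k)+\tfrac c2\|x_k\|^2.$$
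Together with $F\ge\frac\mu2\|\cdot\|^2$, these relations prove (17).

For (18), let $P_k=\langle y_k+\tau Ax_k,z_k\rangle-\frac12\|z_k\|^2$. The second equation of (12) gives
$$\begin{aligned}&a\big(1-\tfrac a2\big)\|y_k-z_k\|^2+a\tau\langle Ax_k,y_k-z_k\rangle\\&\qquad=P_{k+1}-P_k+\langle q_{k+1}+Ax_{k+1}+\zeta-\rho y_{k+1},\,z_{k+1}\rangle.\end{aligned}$$
The left side is at least $\frac a2\|y_k-z_k\|^2-a\|x_k\|^2$. By convexity of $G$, Fenchel's inequality and (13), the last inner product is at most
$$\langle q_{k+1},y_{k+1}\rangle+G(z_{k+1})+\langle p_{k+1},x_{k+1}\rangle+F^*(A^\top z_{k+1})+2\lambda U^2.$$
Sum over $1\le k<N$, and use (13), (17) and $\|y_N-z_N\|\le2U$. The result is
$$a\sum_{k=1}^N\|y_k-z_k\|^2\le C\big(R+(1+\lambda N)U^2\big).$$
For the primal component, $F^*\ge\frac\mu2\|\nabla F^*\|^2$ gives
$$a\|x_k-\nabla F^*(A^\top z_k)\|^2\le\langle p_k,x_k\rangle+F^*(A^\top z_k),$$
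and the right side sums to at most $3R+U^2$. Finally, (14) with $\kappa=1$ gives $R\le C(1+\lambda N)U^2$. $\square$

We can now prove the descent property behind the upper bounds.

**Theorem 4.4.** *There are constants $0<c_0<c_1\le1$ with the following property. Let (7) hold and put $\lambda=c_1a$. Then there is an integer $T\le C/\lambda$ such that, for every $u^0$, some $k\in\{1,\dots,T\}$ satisfies*
$$W(u^k)\le W(u^0)-\tfrac\lambda4\|u^0-w(u^0)\|_{r,s}^2,\tag{19}$$
$$\max_{0\le i\le k}\|u^i-w(u^0)\|_{r,s}\le C\|u^0-w(u^0)\|_{r,s}.\tag{20}$$

*Proof.* Take $r=s=1$. By (10) and (11),
$$W(u^k)-D(z)\le G(z_k)+F^*(A^\top z_k)+\langle\zeta,z_k\rangle+\lambda\|u_k-w_k\|^2.$$
Since $a\sum_{k=1}^N(y_k-z_k)=z_{N+1}$,
$$\sum_{k=1}^N\langle\zeta,z_k\rangle\le\sum_{k=1}^N\langle\zeta,y_k\rangle+\frac\lambda aU^2.$$
Lemmas 4.2 and 4.3 therefore give, whenever $N\le T$,
$$\sum_{k=1}^N\big(W(u^k)-D(z)\big)\le\kappa U^2+C_1\|u_0\|U+C_1\Big[\lambda\sqrt T+\rho T+\frac\lambda a(1+\lambda T)\Big]U^2.\tag{21}$$
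Here $C_1\ge1$ does not depend on $c_0$, $c_1$ or $T$.

Set $\Lambda=20C_1$ and $T=\lceil8\Lambda^2/\lambda\rceil$, so that $\lambda T\le9\Lambda^2$. The bracket in (21) is at most
$$3\Lambda\sqrt{c_1}+9\Lambda^2c_0/c_1+10\Lambda^2c_1.$$
Choose first $c_1$ and then $c_0<c_1$ so that this is at most $1/(20C_1)$.

Let $N$ be the first index in $[1,T]$ with $\|u_N\|>\Lambda\|u_0\|$, and let $N=T$ if there is none.

- If such an index exists, then $U=\|u_N\|$. The right side of (21) is at most $(-\frac1{10}+\frac1{20}+\frac1{20})U^2=0$.
- Otherwise $U\le\Lambda\|u_0\|$. The right side of (21) is at most $2\Lambda^2\|u_0\|^2\le N\frac\lambda4\|u_0\|^2$.

In both cases some $k\in[1,N]$ satisfies
$$W(u^k)\le D(z)+\tfrac\lambda4\|u_0\|^2=W(u^0)-\tfrac\lambda4\|u_0\|^2.$$
Estimate (20) follows from the choice of $N$ and the last bound of Lemma 4.1. $\square$

We now return to general $r$ and $s$. Repeated application of Theorem 4.4 gives indices $0=k_0<k_1<\cdots$ with $k_{j+1}-k_j\le T$. Put
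$$z^j=z(y^{k_j}),\qquad\zeta^j=\lambda s(y^{k_j}-z^j)\in\partial D(z^j),\qquad e_j=\|u^{k_j}-w(u^{k_j})\|_{r,s}.$$
By (19) and Lemma 3.1,
$$\sum_je_j^2\le4\Delta/\lambda,\qquad\|\zeta^j\|^2\le\lambda^2s\,e_j^2.\tag{22}$$

**Theorem 4.5.** *Every cluster point of Algorithm 1 is stationary, and $y^k$ is $\epsilon$-stationary for some $k\le\lceil Cs\Delta/\epsilon^2\rceil$. If $\tau\ge0$ and $0<\rho\le L$, the choice (8) with $\sigma=\rho$ gives the bound*
$$\Big\lceil C\|A\|\sqrt{\rho/\mu}\;\Delta/\epsilon^2\Big\rceil.$$

*Proof.* By (22), $e_j\to0$ and $\zeta^j\to0$. The first assertion follows from (20), the continuity of $x(\cdot)$ and the closedness of the graph of $\partial D$.

At least $k/T$ of the indices $k_j$ lie in $[0,k]$. By (22), one of them satisfies $\|\zeta^j\|^2\le4\lambda Ts\Delta/k\le Cs\Delta/k$. Also $\rho\|y^{k_j}-z^j\|\le\|\zeta^j\|$, because $\rho\le\lambda s$. $\square$

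## 5. Convergence rate

### 5.1. Linear convergence under an error bound

**Assumption 2.** The set $\mathcal Y^*:=\arg\min D$ is nonempty, and there is $\eta>0$ such that
$$\operatorname{dist}(y,\mathcal Y^*)\le\eta\operatorname{dist}(0,\partial D(y))\quad\text{for all }y.\tag{23}$$

Together with (4), this gives
$$D(y)-D_*\le\big(\eta+\tfrac12\rho\eta^2\big)\|\zeta\|^2\le\eta\chi\|\zeta\|^2\qquad\text{for }\zeta\in\partial D(y).\tag{24}$$

**Remark 3.** The two scenarios of [19] relate to (23) as follows. If $\mathcal X=\mathbb R^n$, $\nabla\theta_1$ is $L_1$-Lipschitz and $\gamma:=\lambda_{\min}(AA^\top)/L_1-\rho>0$, then $D$ is $\gamma$-strongly convex and (23) holds with $\eta=1/\gamma$. Under the usual subdifferential sum rules, the residual error bound of [19], evaluated at $(x(y),y)$, gives (23) on bounded sets. The next proof uses (23) only where $D\le D_*+\Delta$.

**Theorem 5.1.** *Suppose that Assumption 2 holds. Then Algorithm 1 converges to a point $u^*=(x(y^*),y^*)$ with $y^*\in\mathcal Y^*$, and*
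$$\|u^k-u^*\|^2_{r,s}\le\mathcal N^2\Delta\,e^{-k/\mathcal N},\qquad\mathcal N=C\Big(1+\frac r\mu+s\eta\chi\Big).\tag{25}$$
*For the choice (8) with $\sigma=\rho+1/\eta$,*
$$\mathcal N\le C\big(\sqrt K\chi^{3/2}+\chi^2+\tau_-K\chi\big).$$

*Proof.* Let $V_j=W(u^{k_j})-D_*\ge0$ and $S=2+4\lambda s\eta\chi$. By (24) and (22),
$$V_j\le\eta\chi\|\zeta^j\|^2+\tfrac\lambda2e_j^2\le S\,\tfrac\lambda4e_j^2.$$
Thus (19) gives
$$V_{j+1}\le(1-1/S)V_j,\qquad e_j^2\le4V_j/\lambda.\tag{26}$$
In particular $\sum_je_j<\infty$. By (20), $u^k$ converges to a limit $u^*$, which is also the limit of $w(u^{k_j})$. Since $D(z^j)\to D_*$ and $D$ is lower semicontinuous, $y^*\in\mathcal Y^*$.

For $k_j\le k<k_{j+1}$ we have $j+1>k/T$, so
$$\|u^k-u^*\|_{r,s}\le C\sum_{i\ge j}e_i\le CS\sqrt{\Delta/\lambda}\;e^{-k/(2ST)}.$$
Now $1/\lambda\le T$ and $ST\le C(1/a+s\eta\chi)$, which proves (25).

For the choice (8), Remark 1 gives $1/a\le s/\sigma\le s\eta$. Hence $\mathcal N\le Cs\eta\chi$. Finally, $s\eta=C_0(\chi+\sqrt{K\chi}+\tau_-K)$. $\square$

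The same rate holds near stationary points that are not global minimizers. The proof uses the capture argument familiar from [2].

**Corollary 5.2.** *Let $\bar u=(\bar x,\bar y)$ be a cluster point of Algorithm 1. Suppose that (23) holds near $\bar y$, with $\mathcal Y^*$ replaced by a nonempty closed set on which $D\le D(\bar y)$. Then $\|u^k-\bar u\|^2=O(e^{-k/\mathcal N})$, with $\mathcal N$ as in (25). The hypothesis holds for some $\eta$ whenever the graphs of $\partial f$ and $\partial g$ are finite unions of polyhedra.*

*Proof.* Along a subsequence $z^j\to\bar y$, and then $D(z^j)\to D(\bar y)$ by (4) and lower semicontinuity. Hence $V_j:=W(u^{k_j})-D(\bar y)$ decreases to $0$, and $e_j^2\le4V_j/\lambda$. Inequality (24) holds near $\bar y$ with $D(\bar y)$ in place of $D_*$. So (26) holds as long as $z^j$ stays in that neighborhood.

Start at an index $j_0$ for which $z^{j_0}$ is close to $\bar y$ and $V_{j_0}$ is small. By (20) and (26), the path of $z^j$ up to and including its first exit has length $O(V_{j_0}^{1/2})$. There is therefore no exit, and the preceding proof applies.

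In the polyhedral case, the graph of $\partial D$ is also a finite union of polyhedra. By Robinson's theorem [16], there is $\eta$ such that $\operatorname{dist}(y,(\partial D)^{-1}(0))\le\eta\|\zeta\|$ for all sufficiently small $\zeta\in\partial D(y)$. For larger $\zeta$ this inequality is automatic near $\bar y$. The set $(\partial D)^{-1}(0)$ is a finite union of polyhedra. On each of them (4) gives $|D(y)-D(y')|\le\frac\rho2\|y-y'\|^2$, so $D$ is constant there. The union of those that contain $\bar y$ is the required set. $\square$

### 5.2. Explicit constants for $\tau=1$

The constants above are large. For $\tau=1$, a discrete analogue of the mixed potential of Brayton and Moser [4] gives moderate constants under the classical step size condition. Define
$$H=\begin{pmatrix}rI&A^\top\\A&sI\end{pmatrix},\qquad d^k=u^k-u^{k-1},\qquad E_k=-\Phi(u^k)+\frac r\mu\|d^k\|_H^2-D_*.$$

**Theorem 5.3.** *Suppose that Assumption 2 holds, and run (2) with $\tau=1$, $rs\ge\|A\|^2$ and $\rho\le as$. Then, for $k\ge1$,*
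$$D(y^k)-D_*\le E_k,\qquad\Big(1+\frac1{25s\eta\chi+40r/\mu}\Big)E_{k+1}\le E_k.$$
*If $K\ge4\chi$, the choice $s=2\sqrt{L\chi/\eta}$, $r=\|A\|^2/s$ is admissible and makes the denominator at most $70\sqrt K\chi^{3/2}$.*

*Proof.* Take $r=s=1$, so that $\|A\|\le1$ and $\rho\le\frac14\min\{1,\mu\}$. Each of the two blocks of $Hv$ then has norm at most $\|v\|_H$. Let
$$\mathcal T(u)=(\partial f(x)-A^\top y)\times(\partial g(y)+Ax).$$
The optimality conditions read $-Hd^k\in\mathcal T(u^k)$. For $v\in\mathcal T(u)$ and $v'\in\mathcal T(u')$,
$$\langle v-v',u-u'\rangle\ge\mu\|x-x'\|^2-\rho\|y-y'\|^2.\tag{27}$$
Strong convexity gives $\Phi(u^k)+D(y^k)\le\|d^k\|_H^2/(2\mu)$, which proves the first claim.

Write $d=d^{k+1}=(d_x,d_y)$. By (27),
$$\|d\|_H^2-\|d^k\|_H^2+\|d-d^k\|_H^2\le-2\mu\|d_x\|^2+2\rho\|d_y\|^2.$$
The subgradient inequalities for $f$ at $x^k$ and for $g$ at $y^{k+1}$ give
$$\begin{aligned}\Phi(u^k)-\Phi(u^{k+1})&\le\langle(Hd^k)_x,d_x\rangle-\tfrac\mu2\|d_x\|^2-\langle(Hd)_y,d_y\rangle+\tfrac\rho2\|d_y\|^2\\&\le\|d_x\|^2-(1-\tfrac\rho2)\|d_y\|^2+\tfrac1\mu\|d-d^k\|_H^2.\end{aligned}$$
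Consequently,
$$E_k-E_{k+1}\ge\|d_x\|^2+\tfrac14\|d_y\|^2\ge\tfrac15\|d^{k+1}\|_H^2.\tag{28}$$

Let $t=\|d^k\|_H$, and let $z$ minimize $D+\frac\mu4\|\cdot-y^k\|^2$. Put $e=u^k-(x(z),z)$ and $\zeta=\frac\mu2e_y\in\partial D(z)$. Since $(0,\zeta)\in\mathcal T(x(z),z)$, (27) gives
$$\mu\|e_x\|^2+\tfrac\mu4\|e_y\|^2\le t(\|e_x\|+\|e_y\|).$$
Hence $\|\zeta\|^2\le2t\|\zeta\|+t^2/4$, so $\|\zeta\|\le2.12\,t$. Weak convexity of $-\Phi(x^k,\cdot)$ now yields
$$-\Phi(u^k)\le D(z)+t\|e_y\|+\tfrac\rho2\|e_y\|^2\le D(z)+7t^2/\mu.$$
By (24), $E_k\le(5\eta\chi+8/\mu)\|d^k\|_H^2$. Apply this at $k+1$ and combine it with (28). Undoing the normalization replaces $\eta$ by $s\eta$ and $\mu$ by $\mu/r$. The last claim follows by substitution. $\square$

## 6. Linearized primal-dual algorithm

Let $\theta_1(x)=\frac12\|x-b\|_B^2$ with $B$ symmetric positive definite, and put $\mu=\lambda_{\min}(B)$ and $\kappa_B=\|B\|/\mu$. The linearized algorithm of [19] replaces $\theta_1(x)$ in the first line of (2) by $\langle B(x^k-b),x\rangle$.

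**Corollary 6.1.** *Suppose that Assumption 2 holds and $\tau\ge0$. For suitable constant $r$ and $s$, the linearized algorithm satisfies the estimate in (25) with $\mathcal N\le C(\sqrt K\chi^{3/2}+\kappa_B\chi^2)$.*

*Proof.* The linearized step is an exact step with the proximal term $\frac12\|x-x^k\|^2_{rI-B}$. Let $r\ge2\|B\|$. In the variable $(I-B/r)^{1/2}x$, the method is (2) for a problem with the same function $D$, a $\mu$-strongly convex primal term, and a matrix of norm at most $\sqrt2\|A\|$.

Take $\sigma=\rho+1/\eta$, $s=C(\sqrt{L\sigma}+\kappa_B\sigma)$ and $r=c_0\mu s/(4\sigma)$. For large $C$, both $r\ge2\|B\|$ and (7) hold. Theorem 5.1 applies, and $1+r/\mu\le Cs\eta$. $\square$

## 7. Lower bounds

We use a linear span model, as in [22].

**Definition 7.1.** A *first order method* starts from the zero primal and dual vectors. It may form linear combinations, multiply by $A$ or $A^\top$, and apply $\operatorname{prox}_{tf}$ for $t>0$ and $\operatorname{prox}_{tg}$ for $0<t<1/\rho$. Its *cost* is the number of products with $A$.

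The restriction on $t$ ensures that the subproblem for $g$ is strongly convex. Started at zero, Algorithm 1 is such a method, with unit cost per iteration.

### 7.1. Example 1

This example is a chain construction in the spirit of [6, 20]. Let $L\ge4\rho>0$ and $\ell=\sqrt{L/(4\rho)}$. Choose $\nu\ge\max\{\ell,2\}$ and put $q=1-1/\nu$ and $\beta=\frac12\sqrt{\mu L}$. On $\mathbb R^m\times\mathbb R^m$, with $y_0:=0$, define
$$(A^\top y)_i=\beta(y_i-\sqrt q\,y_{i-1}),\qquad f(x)=\tfrac\mu2\|x\|^2+\beta\sqrt q\,x_1,$$
$$\theta_2(y)=\tfrac\rho2\sum_{i=1}^m(q^i-y_i^2),\qquad\mathcal Y=\prod_{i=1}^m[0,q^{i/2}].$$
Then $\|A\|^2\le\mu L$. Write $y_i=q^{i/2}(1-e_i)$ for $1\le i\le m$, with $e_i\in[0,1]$, and set $e_0=0$. In these variables,
$$D(y)=\frac\rho2\sum_{i=1}^mq^i\big[\ell^2(e_i-e_{i-1})^2+1-(1-e_i)^2\big].$$
The unique minimizer $y^*$ corresponds to $e=0$, and $\|y-y^*\|^2=\|e\|_q^2:=\sum_iq^ie_i^2$.

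**Lemma 7.2.** *For $\zeta\in\partial D(y)$,*
$$\rho^2\|y-y^*\|^2\le5000\,(\nu/\ell)\,\|\zeta\|^2.$$
*If some $e_i$ exceeds $\frac12$, then also $\|\zeta\|^2\ge\rho^2\ell q^m/5000$.*

*Proof.* Let $0\le v_i\le e_i$ for $0\le i\le m$. The direction $(q^{i/2}v_i)_i$ is feasible at $y$, so
$$\|\zeta\|\,\|v\|_q\ge\rho\sum_{i=1}^mq^i\big[\ell^2(e_i-e_{i-1})(v_i-v_{i-1})+(1-e_i)v_i\big].\tag{29}$$
If all $e_i\le\frac12$, the choice $v=e$ gives $\|\zeta\|\ge\rho\|e\|_q$, which suffices.

Otherwise let $j$ be the first index with $e_j>\frac12$, and put
$$I=\sum_{i\le j}q^i\ell^2(e_i-e_{i-1})^2+\sum_{i<j}q^ie_i^2.$$
Since $\ell\ge1$,
$$e_i^2-e_{i-1}^2\le\tfrac2\ell\big[e_{i-1}^2+\ell^2(e_i-e_{i-1})^2\big].$$
Summing over $i\le j$ shows that $I\ge\ell q^j/8$.

Let $p=\lceil16\ell\rceil\le17\ell$. Set $\phi_i=1$ for $i\le j$ and $\phi_i=\max\{0,1-(i-j)/p\}$ for $i>j$. Take $v_i=\phi_i^2e_i$. Then
$$(e_i-e_{i-1})(v_i-v_{i-1})=(\phi_ie_i-\phi_{i-1}e_{i-1})^2-e_ie_{i-1}(\phi_i-\phi_{i-1})^2.$$
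Hence the sum in (29) is at least $I-\ell^2q^j/p\ge I/2$. Also $\|v\|_q^2\le I+pq^j\le137I$. It follows that $\|\zeta\|^2\ge\rho^2I/548$. Both claims now follow, because $I\ge\ell q^m/8$ and
$$\|e\|_q^2\le I+\nu q^j\le9(\nu/\ell)I.\qquad\square$$

**Theorem 7.3.** *There is an absolute constant $c>0$ such that the following statements hold for all $\mu,L>0$ and $\rho\ge0$.*

*(i) Let $\eta>0$ satisfy $K\ge64\chi$, and let $k\ge1$. There is a problem satisfying Assumptions 1 and 2, with $\|A\|^2\le\mu L$, on which every dual vector computed at cost $k$ satisfies*
$$\operatorname{dist}^2(y,\mathcal Y^*)\ge\frac{\Delta}{2L}\exp\Big(-\frac{k}{c\sqrt K\chi^{3/2}}\Big)>0.$$

*(ii) Let $L\ge4\rho>0$ and $\bar\Delta>0$. For every sufficiently small $\epsilon>0$ there is a problem satisfying Assumption 1, with $\|A\|^2\le\mu L$ and $\Delta\le\bar\Delta$, on which computing an $\epsilon$-stationary point costs at least $c\sqrt{L\rho}\,\bar\Delta/\epsilon^2$.*

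*Proof.* Let $\mathcal E_k$ be the span of the first $k$ coordinate vectors. In Example 1, $A$ and $\operatorname{prox}_{tg}$ preserve $\mathcal E_k$, the map $\operatorname{prox}_{tf}$ preserves $\mathcal E_{k+1}$, and $A^\top\mathcal E_k\subset\mathcal E_{k+1}$. By induction, at cost $k$ all dual vectors lie in $\mathcal E_k$ and all primal vectors lie in $\mathcal E_{k+1}$. At the origin,
$$\Delta\le\tfrac14Lq+\tfrac\rho2\|y^*\|^2\le L\|y^*\|^2.\tag{30}$$

(i) If $\rho\eta\ge100$, take $\nu=\ell(\rho\eta)^2/5000=\sqrt K(\rho\eta)^{3/2}/10^4$. Then $\nu\ge2\ell$, and Lemma 7.2 gives (23).

If $\rho\eta<100$, take $\nu=\sqrt K/4\ge2$, keep the formulas for $A$ and $f$, and replace $g$ by $0$. The minimizer $y^*$, the support property and (30) remain valid. Now $D$ is strongly convex with modulus $\frac L4(1-\sqrt q)^2\ge L/(16\nu^2)=1/\eta$, so (23) holds again.

In both cases $\nu$ is at least a constant multiple of $\sqrt K\chi^{3/2}$. Take $m=2k$. For $y\in\mathcal E_k$,
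$$\|y-y^*\|^2\ge\sum_{i=k+1}^{2k}q^i\ge\tfrac12q^k\|y^*\|^2\ge\frac\Delta{2L}e^{-2k/\nu}.$$

(ii) Take an integer $\nu\ge\max\{\ell^2,2\}$ and $m=2\nu$. Then $q^m\ge\frac1{16}$, and (30) gives $\Delta\le2\rho\nu$. Let $y\in\mathcal E_\nu$ and $z\in\mathcal Y$, and consider the coordinates $e_i$ of $z$. If they are all at most $\frac12$, then $\|y-z\|^2\ge\nu/64\ge\ell/64$. Otherwise Lemma 7.2 gives $\operatorname{dist}^2(0,\partial D(z))\ge\rho^2\ell/80000$. So $y$ is not $\epsilon_0$-stationary for $\epsilon_0^2=\rho^2\ell/10^5$.

Replace $\Phi$ by $t^2\Phi(\cdot/t)$ and $\mathcal Y$ by $t\mathcal Y$, where $t=\epsilon/\epsilon_0$. This preserves $\mu$, $\rho$ and $A$, and multiplies $\epsilon_0$ by $t$ and $\Delta$ by $t^2$. The choice
$$\nu=\big\lfloor\rho\ell\bar\Delta/(2\cdot10^5\epsilon^2)\big\rfloor$$
is admissible for small $\epsilon$ and ensures $\Delta\le\bar\Delta$. Since $\rho\ell=\frac12\sqrt{L\rho}$, the claim follows. $\square$

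For $\tau\ge0$, part (i) matches the exponent in Theorem 5.1, because $\chi^2\le\sqrt K\chi^{3/2}$ when $K\ge\chi$. Part (ii) matches Theorem 4.5.

### 7.2. Example 2

Let $K\ge1$, and consider the unconstrained problem with $x\in\mathbb R$, $y\in\mathbb R^2$ and
$$\Phi(x,y)=\tfrac\mu2x^2-\sqrt{\mu L}\,xy_1-\tfrac1{2\eta}y_2^2.$$
It satisfies Assumptions 1 and 2 for every $\rho\ge0$.

**Proposition 7.4.** *Let $\tau<0$, and let $r,s>0$ be any parameters for which (2) converges on this problem from every starting point. Then $|y_2^k|\ge e^{-k/(|\tau|K)}|y_2^0|$.*

*Proof.* The update of $(x,y_1)$ is linear, and its only fixed point is $0$. Its determinant is
$$\frac{r-\tau\mu L/s}{r+\mu}.$$
Convergence forces this number to be less than one, that is, $s>|\tau|L$. The claim follows from $y_2^{k+1}=y_2^k/(1+1/(s\eta))$. $\square$

For a fixed $\tau<0$ and bounded $\chi$, the best achievable $\mathcal N$ is therefore of order $K$, as in (3), whereas it is of order $\sqrt K$ for $\tau\ge0$. The recursion for $y_2$ also shows that the step size condition of [19] forces $\mathcal N\ge(1-\tau)^2K$.

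## 8. Conclusion

For saddle point problems with one strongly convex and one weakly convex function, the optimal linear rate under an error bound has $\mathcal N$ of order $\sqrt K\chi^{3/2}$ in the range $K\ge64\chi$. The general primal-dual algorithm attains it with constant step sizes exactly when $\tau\ge0$. For these values of $\tau$ it also attains the optimal complexity for stationarity.

Optimality is meant up to constant factors and within the model of Definition 7.1. The constants for general $\tau$ are far from sharp, and the optimal step sizes require estimates of $\mu$, $\rho$ and $\eta$.
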